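# Approximate Equilibria for Network Inspection with Heterogeneous Sensors and Overlapping Monitoring Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the zero-sum game in which a defender places sensors of unequal accuracies in a network and an attacker targets several of its components. McCann and Dahan solved it for mutually disjoint monitoring sets. We allow overlaps, and measure approximation by the expected number of detected attacks. For every network, we compute in polynomial time an equilibrium up to the factor $(1-(1-\lambda_1/f)^f)/\lambda_1$, where $\lambda_1$ is the highest accuracy and at most $f$ nodes monitor any component. This is exact for $f=1$. Our main result raises the factor to $1-\varepsilon$ when the monitoring sets are balls of arbitrary radii in a planar graph, or in any graph excluding a fixed minor. For fixed $\varepsilon$, the running time is quasi-polynomial for arbitrary accuracies. It is polynomial if the accuracies lie in a bounded number of dyadic intervals, or if sensors may share nodes. Unless P = NP, the first factor is best possible for unbounded $f$, and the second algorithm cannot be made polynomial in $1/\varepsilon$.

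## 1. Introduction

Water, gas and power networks are too large to be watched everywhere at once, and an adversary who knows where the sensors are will strike elsewhere. An operator therefore has reason to move a limited stock of sensors at random. The sensors usually differ in accuracy, and the areas they monitor usually overlap.

McCann and Dahan [1] model this situation as a zero-sum game, extending the model with perfect sensors of Dahan, Sela and Amin [2]. Their main theorem gives Nash equilibria (NE) when each component is monitored from exactly one node. For other networks they propose a heuristic and leave performance guarantees open. Bahamondes and Dahan treat a variant in which accuracy depends on the location rather than the sensor. They solve its disjoint case [3] and give curvature-dependent guarantees on undetected attacks in general [4]. For identical sensors, the method of Krause, Roper and Golovin [5] secures essentially a $1-1/e$ fraction of the optimal detection.

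The defender's best response is a coverage problem. For identical sensors, the factor $1-(1-1/f)^f$ is known when detection is perfect [6], and the factor $(1-e^{-\lambda})/\lambda$ when the accuracy is $\lambda$ [7]. Building on Mustafa and Ray [8], Chaplick et al. [9] showed that local search is an approximation scheme for maximum coverage by disks and similar families. Related geometric results appear in [10, 11]. The scheme of [9] concerns identical perfect sensors, and local search with bounded exchanges already fails with two accuracies (Example 3).

We make two contributions. First, we extend the solution of [1] to all networks, with an explicit factor that equals 1 in the disjoint case (Theorem 1). This adapts the rounding method of [6, 7] to unequal sensors. Second, when the monitoring sets are balls in a graph excluding a fixed minor, we obtain the factor $1-\varepsilon$ (Theorem 2). The ranges, the overlap and both players' budgets are unrestricted. The running time is quasi-polynomial in general, and polynomial for a bounded number of accuracy scales or when sensors may share nodes. To our knowledge, no approximation scheme was known for this game on such networks, even with two sensor types. The main new tool is a nested local search whose error is proportional to the distance from its starting point.

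Section 2 describes the game. Section 3 treats arbitrary networks. Section 4 presents the approximation scheme and the hardness results, and Section 5 concludes.

## 2. Problem Description

We use the model of [1]. A network has a set $V$ of $n$ nodes and a set $E$ of components. Node $v$ has a monitoring set $E_v\subseteq E$, and each set $V_e:=\{v: e\in E_v\}$ is nonempty. For a vector $x$ and a set $S$, we write $x(S):=\sum_{v\in S}x_v$.

The defender (**P1**) has $b_1\le n$ sensors with rational accuracies $1\ge\lambda_1\ge\dots\ge\lambda_{b_1}>0$. We set $\lambda_k:=0$ for $k>b_1$ and $\Lambda_k:=\lambda_1+\dots+\lambda_k$. A *positioning* $s$ places some or all of the sensors at distinct nodes. Let $x^s_v$ be the accuracy of the sensor at $v$, or $0$ if there is none. Sensors detect independently, so an attack on $e$ is detected with probability $d_e(x^s)$, where
$$d_e(x):=1-\prod_{v\in V_e}(1-x_v),\qquad x\in[0,1]^V.$$
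This function is nondecreasing. Since $\theta\mapsto\prod_v(1-\theta x_v)$ is convex on $[0,1]$,
$$d_e(\theta x)\ge\theta\,d_e(x)\qquad(0\le\theta\le1).\tag{1}$$

The attacker (**P2**) targets at most $b_2$ components, where $1\le b_2\le|E|$. Both players may randomize. **P1** minimizes, and **P2** maximizes, the expected number $U$ of undetected attacks.

An additional attack never lowers $U$, so we let **P2** use exactly $b_2$ attacks. His strategy matters only through its vector of attack probabilities, which lies in
$$R:=\{\rho\in[0,1]^E:\rho(E)=b_2\}.$$
The vertices of $R$ are the indicator vectors of the attack plans. Hence any rational $\rho\in R$ can be converted into a mixed strategy in polynomial time. Under an inspection strategy $\sigma^1$, the expected number of detected attacks is
$$D(\sigma^1,\rho):=\sum_{e\in E}\rho_e\,\mathbb E_{s\sim\sigma^1}[d_e(x^s)]=b_2-U(\sigma^1,\rho).$$
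We denote the equilibrium values by $D^*$ and $U^*$.

A profile $(\sigma^1,\rho)$ is an *$\alpha$-equilibrium* if
$$\min_{\rho'\in R}D(\sigma^1,\rho')\ \ge\ \alpha\max_s D(s,\rho).$$
In that case $\sigma^1$ guarantees at least $\alpha D^*$ detections, and $\rho$ concedes at most $D^*/\alpha$. Neither player gains more than $(1-\alpha)b_2$ by deviating, and a 1-equilibrium is a NE. Our algorithms output strategies as explicit lists of actions and probabilities.

We measure relative error in $D$ because relative error in $U$ is out of reach even on planar networks. If the sensors are perfect and $E_v$ is the set of edges at a vertex $v$, then deciding whether $U^*=0$ is the vertex cover problem [12].

## 3. Game-Theoretic Analysis for Overlapping Monitoring Sets

The mean vectors $\mathbb E[x^s]$ of the inspection strategies form the polytope
$$P:=\{p\in\mathbb R_+^V:\ p(S)\le\Lambda_{|S|}\text{ for all }S\subseteq V\}.$$
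Equivalently, $p\in P$ if and only if $p_v=\sum_k\lambda_k\xi_{vk}$ for a nonnegative matrix $\xi$ whose row and column sums are at most 1.

For $a\in(0,1]$, let $\varphi_a$ be the function on $\mathbb R_+$ with $\varphi_a(ja)=1-(1-a)^j$ for $j=0,1,\dots$ that is linear between these points. It is concave and nondecreasing. Define
$$L(p,\rho):=\sum_{e\in E}\rho_e\,\varphi_{\lambda_1}(p(V_e)),\qquad \alpha(f,a):=\frac{1-(1-a/f)^f}{a}.$$
Note that $\alpha(1,a)=1$ and $\alpha(f,a)\ge(1-e^{-a})/a\ge1-a/2$.

**Theorem 1.** *For every network, one can compute in polynomial time a saddle point $(p^*,\rho^*)$ of $L$ on $P\times R$ and an inspection strategy $\sigma^1$ with the following property. If each component is monitored from at most $f$ nodes in the support of $p^*$, then $(\sigma^1,\rho^*)$ is an $\alpha(f,\lambda_1)$-equilibrium. In particular, it is a NE if these nodes have mutually disjoint monitoring sets.*

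One may always take $f=\max_e|V_e|$. When all monitoring sets are disjoint, $L(p,\rho)=\sum_vp_v\rho(E_v)$ is the exact detection payoff, and the formulas in [1, Theorem 1] describe saddle points of $L$.

The proof uses two lemmas. The first compares $L$ with the true payoff.

**Lemma 1.** *If $x_1,\dots,x_f\in[0,a]$ have sum $t$, then*
$$\alpha(f,a)\,\varphi_a(t)\le1-\prod_i(1-x_i)\le\varphi_a(t).$$

*Proof.* Let $X$ be a sum of independent Bernoulli variables with means $x_i/a$. The middle term equals $\mathbb E[\varphi_a(aX)]$, so Jensen's inequality gives the upper bound.

By the AM–GM inequality, the middle term is at least $\psi(t):=1-(1-t/f)^f$. Since $\psi$ is concave, it suffices to prove $\psi\ge\alpha(f,a)\varphi_a$ at the points $t=ja$ with $0\le j\le f$. Put $w:=(1-a/f)^f$. Bernoulli's inequality gives $w\ge1-a$ and $(1-ja/f)^f\le w^j$. Hence
$$\psi(ja)\ge1-w^j\ge(1-w)\sum_{i=0}^{j-1}(1-a)^i=\alpha(f,a)\,\varphi_a(ja).\qquad\square$$

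The second lemma replaces the cycling construction of [1] by pipage rounding [6].

**Lemma 2.** *Given a rational $p\in P$, one can compute in polynomial time an inspection strategy with $\mathbb E[d_e(x^s)]\ge d_e(p)$ for every $e\in E$.*

*Proof.* We use standard facts about polymatroids [13]. The polytope $P$ is a polymatroid. The vertices of its base polytope $B$ are the permutations of $(\lambda_1,\dots,\lambda_n)$, so they are positionings. Every edge of $B$ is parallel to a difference $\chi_u-\chi_v$ of unit vectors. By raising the coordinates of $p$ one at a time, we may assume $p\in B$.

Suppose that $x\in B$ is not a vertex. For some $u\ne v$, it is then interior to the segment $B\cap(x+\mathbb R(\chi_u-\chi_v))$. The endpoints of this segment lie in faces of smaller dimension than the minimal face containing $x$. Along the segment, each $d_e$ is a polynomial of degree at most two with a nonnegative quadratic coefficient. Replacing $x$ by the mixture of the endpoints with mean $x$ therefore lowers no expectation of $d_e$.

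Start from the point mass at $p$. In each round, apply this step to all non-vertices in the support. Then reduce the support to at most $|E|+1$ points by taking a basic solution of
$$\pi\ge0,\qquad\sum_x\pi_x=1,\qquad\sum_x\pi_xd_e(x)\ge d_e(p)\quad(e\in E).$$
After $n-1$ rounds only vertices remain.

Step lengths are found by sorting, because the bound on $x(S)$ depends only on $|S|$. Each step length is the slack of a constraint, so all points keep the common denominator of $p$ and $\lambda$. The procedure thus takes polynomial time. $\square$

*Proof of Theorem 1.* Introduce variables $0\le z_e\le\varphi_{\lambda_1}(p(V_e))$ and use the matrix description of $P$. The saddle point problem becomes a game with bilinear payoff $\rho\cdot z$ over two polytopes of polynomial description size. Linear programming solves it.

Let $\sigma^1$ be given by Lemma 2 for $p^*$, and put $\alpha:=\alpha(f,\lambda_1)$. For all $\rho\in R$ and all $s$, the two lemmas and the saddle point inequalities give
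$$D(\sigma^1,\rho)\ge\alpha L(p^*,\rho)\ge\alpha L(p^*,\rho^*)\ge\alpha L(x^s,\rho^*)\ge\alpha D(s,\rho^*).\qquad\square$$

**Example 1.** Take the monitoring sets $\{e_1,e_2\}$, $\{e_2,e_3\}$, $\{e_3,e_4\}$, the accuracies $0.9$ and $0.5$, and $b_2=2$. Then $p^*=(0.7,0,0.7)$ and $\rho^*=(1,0,0,1)$ form a saddle point. The two nodes used have disjoint monitoring sets, so we obtain an exact NE, with $U^*=0.6$. $\triangle$

## 4. Minor-Free Case Approximation

### 4.1. Solution Approach

Let $h\ge3$. We call a network *$h$-geodesic* if its nodes and components can be located at vertices of a finite graph $H$ with no $K_h$ minor so that
$$E_v=\{e:\operatorname{dist}_H(v,e)\le r_v\}$$
for some ranges $r_v\ge0$. Locations may coincide. Each edge of $H$ has a nonnegative length in each direction, and the two lengths may differ.

**Example 2.** Networks with disjoint monitoring sets are 3-geodesic, with $H$ a union of stars. A planar pipe network, in which a node monitors everything within a given travel time, is 5-geodesic. So is any system of disks in the plane: take for $H$ the arrangement of the segments joining nodes to components. $\triangle$

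Let $N$ be the input size. Let $\ell$ be the number of dyadic intervals $(2^{-i-1},2^{-i}]$ that contain the accuracy of some sensor.

**Theorem 2.** *Fix $h\ge3$ and $\varepsilon\in(0,1)$. There is a deterministic algorithm that computes a $(1-\varepsilon)$-equilibrium on every $h$-geodesic network, for all $b_1$, $b_2$ and accuracies, in time*
$$N^{\,C\min\{\ell,\ \log_2(2b_1)\}^9},$$
*where $C$ depends only on $h$ and $\varepsilon$. The graph $H$ need not be given.*

The running time is always quasi-polynomial. It is polynomial for any fixed number of sensor types, whatever their accuracies. It is also polynomial for any number of types when $\lambda_1/\lambda_{b_1}$ is bounded.

As noted in [1], letting sensors share nodes amounts to replacing each node by $b_1$ copies. In that version no condition on the accuracies is needed.

**Corollary 1.** *Fix $h$ and $\varepsilon$. If sensors may share nodes, then a $(1-\varepsilon)$-equilibrium on an $h$-geodesic network can be computed in polynomial time for arbitrary accuracies.*

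The main task is to approximate **P1**'s best response. The next example shows why ordinary local search is not enough.

**Example 3.** Two hubs monitor disjoint sets of $5k$ and $6k$ components. Each component of the larger set also has a private node. Every component is attacked. **P1** has one perfect sensor and $6k+1$ sensors of accuracy $1/2$.

Placing the perfect sensor at the larger hub, and one other sensor at the smaller hub, detects $8.5k$ attacks. Exchanging these two sensors and filling the private nodes detects $9.5k$. However, any improvement on $8.5k$ requires filling more than $2k$ private nodes at once. $\triangle$

We therefore evaluate each move of a few accurate sensors by a full recursive search over the less accurate ones.

**Sensor classes.** Fix $\rho\in R$, and assume that $\varepsilon\le1/8$ is rational. Put $F(x):=\sum_e\rho_ed_e(x)$ and $\mathrm{OPT}:=\max_sF(x^s)$. Using only the best sensor shows that
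$$\lambda_1\rho(E_v)\le\mathrm{OPT}\qquad(v\in V).\tag{2}$$

Discard the sensors of accuracy below $\varepsilon\lambda_1/b_1$, and round the other accuracies down to the form $\lambda_1(1-\varepsilon)^i$. By (1) and (2), this loses at most $2\varepsilon\,\mathrm{OPT}$. Until the end of the proof of Proposition 1, all notation refers to the rounded sensors. Dividing $\rho$ by $\max_{p\in P}L(p,\rho)$, we may assume by Lemmas 1 and 2 that $1/2\le\mathrm{OPT}\le1$.

Let $a_1>\dots>a_q$ be the distinct accuracies, and let $n_j$ be the number of sensors in class $j$. Then $q=O_\varepsilon(\min\{\ell,\log_2(2b_1)\})$. Class $j$ is *strong* if $a_j>\varepsilon$, and *weak* otherwise. The strong classes are $1,\dots,g$, where $g=O_\varepsilon(1)$ may be zero. Put
$$M_j:=\sum_{i\le j}a_in_i,\qquad\mu_j:=\frac{a_j}{M_j}\le\frac1{n_j},\qquad\omega_j:=\frac{2}{\varepsilon M_j}\ge\frac1n.$$

**Plans.** A *plan* is a rational matrix $\xi\in[0,1]^{V\times[q]}$ with row sums at most 1 and with entries 0 or 1 in the strong columns. Its accuracy vector is $x_v(\xi):=\sum_ja_j\xi_{vj}$. We write $\xi\sim_j\xi'$ if two plans agree in columns $1,\dots,j-1$.

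A plan may exceed the stock of sensors. We measure distances and excesses by
$$\|\xi\|:=\sum_{v,j}\mu_j|\xi_{vj}|,\qquad\Psi(\xi):=\sum_j\mu_j\Big(\sum_v\xi_{vj}-n_j\Big)_+.$$

**Objective.** For $x\in[0,1]^V$, let $t_e$ be the sum of those $x_v$ with $v\in V_e$ and $x_v\le\varepsilon$. Define
$$\tilde d_e(x):=(1-\varepsilon)\min\Big\{1-\varepsilon,\ 1-\big(1-\varphi_\varepsilon(t_e)\big)\prod_{v\in V_e:\,x_v>\varepsilon}(1-x_v)\Big\}.$$
This function is nondecreasing in each $x_v$. Indeed, it is so on both sides of $x_v=\varepsilon$, and it is continuous there because $1-\varphi_\varepsilon(t+\varepsilon)=(1-\varepsilon)(1-\varphi_\varepsilon(t))$.

By Lemma 1, the second term of the minimum lies between $d_e(x)$ and $d_e(x)/(1-\varepsilon)$. Also $d_e(x)\ge1-\exp(-x(V_e))$. Hence
$$(1-\varepsilon)^2d_e\le\tilde d_e\le d_e,\qquad\text{and }\tilde d_e(x)\text{ is maximal whenever }x(V_e)\ge1/\varepsilon.\tag{3}$$

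We will approximately maximize
$$\Phi_0(\xi):=\sum_e\rho_e\tilde d_e(x(\xi))-\Psi(\xi).$$
An *anchored objective* is a function $\Phi=\Phi_0-\sum_i\theta_i\|\cdot-\zeta^i\|$, where the $\zeta^i$ are plans, $\theta_i\ge0$ and $\sum_i\theta_i\le1$. Such distance penalties are familiar from Ekeland's variational principle [14]. Here they keep the error of an inner search from hiding the gain of a small outer move.

**The search.** With $c_h$ the constant of Lemma 3 below, set
$$K:=(2q+1)(q+1+c_h),\qquad\gamma:=\frac{\varepsilon}{12^g(q+1)},\qquad\eta_j:=12^{g+1-j}\gamma,\qquad\tau:=4\Big(\frac{40K}{\gamma}\Big)^3.$$
To *flip* a node in class $j$ means to set its row to zero if $\xi_{vj}=1$, and to the $j$th unit vector otherwise.

> **Algorithm 1: Search$(j,\Phi,\xi^0)$.**
>
> 1. If $j=g+1$, maximize $\Phi$ over the plans $\xi\sim_{g+1}\xi^0$. Round the weak entries down to multiples of $1/\lceil3n^2q/\gamma\rceil$ and return the result.
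> 2. Otherwise, put $\Phi':=\Phi-\frac{\eta_j}{2}\|\cdot-\xi^0\|$ and $\xi:=\xi^0$.
> 3. Consider every set of at most $2\tau/\varepsilon^2$ nodes holding no sensor of classes $1,\dots,j-1$, including the empty set. Obtain $\hat\xi$ from $\xi$ by flipping these nodes in class $j$, and run Search$(j+1,\Phi',\hat\xi)$.
> 4. If some call returns $\zeta$ with $\Phi'(\zeta)>\Phi'(\xi)+\eta_{j+1}/n$, put $\xi:=\zeta$ and go to Step 3. Otherwise return $\xi$.

We run Search$(1,\Phi_0,0)$. All objectives that arise are anchored, since $\sum_j\eta_j/2\le1$.

### 4.2. Performance Analysis

We first show that a geodesic network can be cut into small parts so that any component seen from two parts is heavily monitored from the cut. We use two known results.

* **(A)** A simple graph on $k$ vertices with no $K_h$ minor has at most $ck$ edges, where $c$ depends only on $h$ [15].
* **(B)** Let $G$ be the intersection graph of a family of connected vertex sets in a graph with no $K_h$ minor. If $G$ has $k$ edges, one can delete $O_h(\sqrt k)$ vertices so that each remaining connected piece contains at most two thirds of the vertices of $G$. This is Theorem 1.1 of Lee [16]. A flaw in the original proof is repaired in [17], and we do not use any particular dependence on $h$.

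The proof combines these with contraction of Voronoi cells, as in [18, 19], and the sampling argument of Clarkson and Shor [20].

**Lemma 3.** *There is an integer $c_h$, depending only on $h$, with the following property. In an $h$-geodesic network, let $S\subseteq V$ have rational weights $m_v\in(0,1]$, and let $t>0$. Then $S$ has a partition $Z,S_1,\dots,S_k$ such that*

1. *$m(S_i)\le t$ for all $i$, and $m(Z)\le c_h\,m(S)/\sqrt t$;*
2. *$m(V_e\cap Z)\ge1$ whenever $V_e$ meets two of the sets $S_i$.*

*Proof.* Make $H$ connected by adding very long bridges. Move each node $v$ to a new leaf, joined to its old location by an edge of length $W>\max_ur_u$ in both directions, and increase $r_v$ by $W$. This changes no monitoring set and creates no $K_h$ minor.

At each vertex $z$ of $H$, order the nodes by increasing $\operatorname{dist}(v,z)-r_v$, breaking ties by one fixed order. Denote this order by $\prec_z$. Each node comes first at its own leaf, and $V_e$ is an initial segment of the order at the location of $e$. The triangle inequality gives:
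$$\text{if }y\text{ is on a shortest path from }v\text{ to }z\text{ and }u\prec_yv,\text{ then }u\prec_zv.\tag{4}$$

For $X\subseteq V$, the *cell* of $v\in X$ is the set of vertices at which $v$ comes first among $X$. By (4), cells are connected. Contracting them gives a simple graph $\mathrm{Vor}(X)$ on $X$ with no $K_h$ minor. Moreover:
$$\text{if }v\in X\text{ is not first among }X\text{ at }z,\text{ then }v\text{ has a neighbor }u\prec_zv\text{ in }\mathrm{Vor}(X).\tag{5}$$
To see this, follow a shortest path from $v$ to $z$ until it first enters another cell, and apply (4).

For $v\in S$, let
$$H_v:=\big\{z:\ m(\{u\in S:u\prec_zv\})\le1\big\}.$$
By (4), this set is connected and contains the leaf of $v$. Let $G$ be the graph on $S$ in which $u$ and $v$ are adjacent if $H_u$ and $H_v$ intersect or are joined by an edge. Adding to each $H_v$ the midpoints of its incident edges shows that $G$ is an intersection graph as in (B). The sets $S_i$ will be the connected pieces of $G-Z$.

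*Property 2 holds for any $Z$.* Suppose that $m(V_e\cap Z)<1$, and put $X:=S\setminus(V_e\cap Z)$. The cell of each $v\in X$ lies in $H_v$, so $\mathrm{Vor}(X)$ is a subgraph of $G$. By (5), the set $V_e\cap X=(V_e\cap S)\setminus Z$ induces a connected subgraph of $\mathrm{Vor}(X)$. It therefore meets at most one piece of $G-Z$.

*The graph $G$ is sparse.* Let $S'\subseteq S$. Form $X$ by including each $v\in S'$ independently with probability $m_v/4$. For an edge $uv$ of $G[S']$, fix equal or adjacent vertices $y\in H_u$ and $z\in H_v$.

The nodes of $S$ that precede $u$ at $y$, or $v$ at $z$, have total weight at most 2. So with probability at least $m_um_v/32$, the set $X$ contains $u$ and $v$ and no other such node. In that event $uv$ is an edge of $\mathrm{Vor}(X)$. This follows from (5) if $v\prec_yu$ or $u\prec_zv$. Otherwise, $y$ and $z$ lie in the cells of $u$ and $v$ respectively. Taking expectations in (A) gives
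$$\sum_{uv\in G[S']}m_um_v\le8c\,m(S').$$

*Construction of $Z$.* Let $Q$ be a common denominator of the weights. Replace each $v\in S'$ by $Qm_v$ copies with the same set $H_v$. The resulting graph has $Qm(S')$ vertices and at most $(8c+1)Q^2m(S')$ edges. By (B), it has a separator of at most $c'Q\sqrt{m(S')}$ vertices, where $c'$ is an integer depending only on $h$.

Delete from $S'$ the nodes all of whose copies are in the separator. Their weight is at most $c'\sqrt{m(S')}$. The surviving copies of any remaining connected piece are connected. Hence that piece has weight at most $\frac23m(S')+c'\sqrt{m(S')}$, which is at most $\frac34m(S')$ when $m(S')\ge(12c')^2$.

If $t\ge(12c')^2$, start from $S$ and apply this step recursively to every set of weight above $t$. Let $Z$ consist of all deleted nodes. When $S'$ is split, charge $c'm_v/\sqrt{m(S')}$ to each $v\in S'$. The total charge to $v$ is at most
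$$\frac{c'm_v}{\sqrt t}\sum_{i\ge0}(3/4)^{i/2}\le\frac{8c'm_v}{\sqrt t}.$$
If $t<(12c')^2$, take $Z=S$. In both cases Property 1 holds with $c_h:=12c'$. $\square$

Lemma 3 lets us split any change of plan into two changes of about half the size, at a small cost.

**Lemma 4.** *Let $\Phi$ be anchored, and let $\xi\sim_j\xi'$ with $\|\xi'-\xi\|=\Delta\omega_j>0$. There are plans $\xi^1,\xi^2\sim_j\xi$ such that*
$$\Big|\frac{\|\xi^i-\xi\|}{\omega_j}-\frac\Delta2\Big|\le K\Delta^{2/3}\qquad(i=1,2),$$
$$\Phi(\xi^1)+\Phi(\xi^2)\ge\Phi(\xi)+\Phi(\xi')-K\Delta^{2/3}\omega_j.$$

*Proof.* Write $x:=x(\xi)$ and $x':=x(\xi')$. Let $S$ be the set of rows in which the plans differ. For $v\in S$, put
$$m_v:=\omega_j^{-1}\sum_i\mu_i|\xi'_{vi}-\xi_{vi}|,$$
so that $m(S)=\Delta$. Only columns $i\ge j$ contribute, and these satisfy $\mu_i\le a_i/M_j$. Hence
$$m_v\le\varepsilon\max\{x_v,x'_v\}\le1.\tag{6}$$
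Apply Lemma 3 with $t:=\Delta^{2/3}$. Then $m(Z)\le c_ht$.

Let $y_v\in\mathbb R^{q+1}$ have the coordinates $m_v$ and $\mu_i(\xi'_{vi}-\xi_{vi})/\omega_j$ for $i\in[q]$. Each is at most $m_v$ in absolute value. The nonempty polytope
$$\Big\{\pi\in[0,1]^k:\ \sum_i\pi_i\,y(S_i)=\tfrac12\,y(S\setminus Z)\Big\}$$
has a vertex with at most $q+1$ fractional coordinates. Let $A^1$ be the union of the sets $S_i$ with $\pi_i=1$ at this vertex, and let $A^2$ be the union of the others.

Put $Z^+:=\{v\in Z:x'_v>x_v\}$. Let $\xi^i$ take its rows from $\xi'$ on $A^i\cup Z^+$ and from $\xi$ elsewhere. Every coordinate of $y(A^i\cup Z^+)$ is within $t':=(q+1+c_h)t$ of the corresponding coordinate of $y(S)/2$. The first coordinate gives the first claim. For the second claim, we treat the three parts of $\Phi$ in turn.

*Excess.* The other $q$ coordinates show that $\Psi(\xi^i)\le\Psi(\frac{\xi+\xi'}2)+qt'\omega_j$. By convexity,
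$$\Psi(\xi^1)+\Psi(\xi^2)\le\Psi(\xi)+\Psi(\xi')+2qt'\omega_j.$$

*Anchors.* At a node outside $Z$, the rows of $\xi^1,\xi^2$ are those of $\xi,\xi'$ in some order. At a node of $Z$, one of these rows is replaced by the other. The anchor terms therefore grow by at most $m(Z)\omega_j\le t'\omega_j$ in total.

*Detection.* Both new plans have accuracy $\max\{x_v,x'_v\}$ at each $v\in Z$. If $V_e$ misses $A^1$, then $x(\xi^1)\ge x$ and $x(\xi^2)\ge x'$ on $V_e$. The case in which $V_e$ misses $A^2$ is symmetric. Otherwise $m(V_e\cap Z)\ge1$, and by (6) and (3), $\tilde d_e$ is maximal for both new plans. In every case,
$$\tilde d_e(x(\xi^1))+\tilde d_e(x(\xi^2))\ge\tilde d_e(x)+\tilde d_e(x').$$

The total loss is at most $(2q+1)t'\omega_j=K\Delta^{2/3}\omega_j$. $\square$

Repeated splitting turns local optimality into global near-optimality.

**Lemma 5.** *Let $\Phi$ be anchored and $\gamma\le\beta\le1/3$. Suppose that*
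$$\Phi(\xi')-\Phi(\xi)\le\beta\big(\|\xi'-\xi\|+1/n\big)$$
*for all $\xi'\sim_j\xi$ with $\|\xi'-\xi\|\le\tau\omega_j$. Then the same inequality, with $3\beta$ in place of $\beta$, holds for all $\xi'\sim_j\xi$.*

*Proof.* Put $\Delta:=\|\xi'-\xi\|/\omega_j$. It suffices to show that
$$\frac{\Phi(\xi')-\Phi(\xi)}{\omega_j}\le3\beta\Delta-40K\Delta^{2/3}\qquad\text{whenever }\Delta\ge\tau/4.\tag{7}$$
We use induction on $\lceil\Delta\rceil$. The choice of $\tau$ gives $40K\Delta^{2/3}\le\gamma\Delta$ throughout this range.

If $\Delta\le\tau$, the left side of (7) is at most $\beta(\Delta+1)\le2\beta\Delta$, so (7) holds.

If $\Delta>\tau$, apply Lemma 4. Both numbers $\|\xi^i-\xi\|/\omega_j$ lie in $[0.4\Delta,0.6\Delta]$, so the induction hypothesis applies to $\xi^1$ and $\xi^2$. The left side of (7) is then at most
$$3\beta\big(\Delta+2K\Delta^{2/3}\big)-80K(0.4\Delta)^{2/3}+K\Delta^{2/3}.$$
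Since $3\beta\le1$ and $80\cdot0.4^{2/3}>43$, inequality (7) follows. $\square$

**Lemma 6.** *Each call Search$(j,\Phi,\xi^0)$ returns a plan $\xi\sim_j\xi^0$ such that*
$$\Phi(\xi)\ge\Phi(\xi')-\eta_j\big(\|\xi'-\xi^0\|+1/n\big)\qquad\text{for all }\xi'\sim_j\xi^0.$$
*The whole search takes time $N^{O_{h,\varepsilon}(q^9)}$, where $N$ includes the size of $\rho$.*

*Proof.* We use downward induction on $j$. Let $j=g+1$. With the strong columns fixed, $\Phi$ is concave and piecewise linear, and Step 1 is a linear program of polynomial size. By (2) and $\mu_i\le1$, changing one weak entry by $\delta$ changes $\Phi$ by at most $3|\delta|$. The rounding thus loses at most $\gamma/n=\eta_{g+1}/n$.

Now let $j\le g$, and let $\xi$ be the returned plan. Take $\xi'\sim_j\xi$ with $\|\xi'-\xi\|\le\tau\omega_j$. The two plans differ in column $j$ on at most $\tau\omega_j/\mu_j\le2\tau/\varepsilon^2$ nodes. Flipping these nodes gives a plan $\hat\xi\sim_{j+1}\xi'$ with $\|\xi'-\hat\xi\|\le\|\xi'-\xi\|$.

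The plan $\hat\xi$ was tried in the last pass of Step 3, and the result was rejected. By the induction hypothesis,
$$\Phi'(\xi')-\Phi'(\xi)\le2\eta_{j+1}\big(\|\xi'-\xi\|+1/n\big).$$
Apply Lemma 5 with $\beta=2\eta_{j+1}=\eta_j/6$. For every $\xi'\sim_j\xi$, it gives
$$\Phi(\xi')-\Phi(\xi)\le\frac{\eta_j}2\Big(\|\xi'-\xi^0\|-\|\xi-\xi^0\|+\|\xi'-\xi\|+\frac1n\Big).$$
The triangle inequality now proves the claim.

Anchored objectives take values in $[-3n,n]$, so each call accepts at most $4n^2/\gamma$ improvements. Each pass makes at most $(n+1)^{2\tau/\varepsilon^2}$ recursive calls, and $\tau=O_{h,\varepsilon}(q^9)$. The recursion has depth $g+1=O_\varepsilon(1)$. All plans produced lie on the grid of Step 1, so all numbers have polynomial size. $\square$

**Proposition 1.** *Given a rational $\rho\in R$ on an $h$-geodesic network, one can compute a positioning $s$ with $D(s,\rho)\ge(1-6\varepsilon)\max_{s'}D(s',\rho)$. The time bound is that of Theorem 2, with $N$ including the size of $\rho$.*

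*Proof.* An optimal positioning gives a plan $\xi^*$ with $\Psi(\xi^*)=0$ and $\|\xi^*\|\le q$. By Lemma 6 and (3), the output $\xi$ of Search$(1,\Phi_0,0)$ satisfies
$$\Phi_0(\xi)\ge(1-\varepsilon)^2\,\mathrm{OPT}-\varepsilon\ge(1-4\varepsilon)\,\mathrm{OPT}.$$

Put $x:=x(\xi)$ and $\Psi:=\Psi(\xi)$. We claim that $x/(1+\Psi)\in P$. Let $|S|=k\ge1$, and let $j$ be the class of the $k$th sensor. If there are fewer than $k$ sensors, take $j=q+1$ and $a_j=0$. Since row sums are at most 1,
$$x_v\le a_j+\sum_{i<j}(a_i-a_j)\xi_{vi}.$$
We also have $\Lambda_k=ka_j+\sum_{i<j}(a_i-a_j)n_i$, and $M_i\le\Lambda_k$ for $i<j$. Summing over $S$ proves the claim:
$$x(S)\le\Lambda_k+\sum_{i<j}a_i\Big(\sum_v\xi_{vi}-n_i\Big)_+\le(1+\Psi)\Lambda_k.$$

Apply Lemma 2 to $x/(1+\Psi)$, and take the best positioning in the support. By (1), its value $Y$ satisfies $(1+\Psi)Y\ge F(x)$. Since $Y\le\mathrm{OPT}\le1$, we get $Y\ge F(x)-\Psi\ge\Phi_0(\xi)$.

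Restoring the original accuracies can only increase detection. Together with the initial loss of a $2\varepsilon$ fraction, this proves the proposition. $\square$

We pass from best responses to equilibria by no-regret learning, as in [4, 5], here using projected gradient descent [21].

*Proof of Theorem 2.* Placing the best sensor at a uniformly random node shows that $D^*\ge\lambda_1/n$. Put $T:=\lceil n^2|E|/\varepsilon\rceil^2$ and $\delta:=1/(n\lambda_1\sqrt T)$. Start from the uniform vector $\rho^1\in R$.

At step $t$, let $s^t$ be given by Proposition 1 for $\rho^t$, and put $z^t:=(d_e(x^{s^t}))_{e\in E}$. Let $\rho^{t+1}$ be the Euclidean projection of $\rho^t-\delta z^t$ onto $R$. For every $\rho\in R$,
$$\|\rho^{t+1}-\rho\|_2^2\le\|\rho^t-\rho\|_2^2-2\delta\,z^t\cdot(\rho^t-\rho)+\delta^2\|z^t\|_2^2.$$
Summing over $t$ and using $0\le z^t_e\le n\lambda_1$ gives
$$\frac1T\sum_{t=1}^T z^t\cdot(\rho^t-\rho)\le\frac{n\lambda_1|E|}{\sqrt T}\le\varepsilon D^*.$$

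Let $\sigma^1$ be uniform on $s^1,\dots,s^T$, and let $\bar\rho$ be the mean of $\rho^1,\dots,\rho^T$. Since $D^*\le\max_sD(s,\bar\rho)$,
$$D(\sigma^1,\rho)\ge\frac1T\sum_tD(s^t,\rho^t)-\varepsilon D^*\ge(1-7\varepsilon)\max_sD(s,\bar\rho).$$

The vectors $\delta z^t$ have a common denominator of polynomial size. Each projection shifts all coordinates equally and clips them to $[0,1]$, which multiplies the common denominator by at most $|E|$. Thus every $\rho^t$ has polynomial size. Rescaling $\varepsilon$ completes the proof. $\square$

*Proof of Corollary 1.* Copying nodes keeps a network $h$-geodesic. Greedily group the sensors of accuracy below $\varepsilon\lambda_1$ into bundles whose accuracies sum to a number in $[\varepsilon\lambda_1,2\varepsilon\lambda_1)$. The leftover sensors have total accuracy below $\varepsilon\lambda_1$. By (2), discarding them loses at most an $\varepsilon$ fraction of any best-response value.

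A bundle with sum $w$, kept together at one node, acts as a single sensor of accuracy at least $1-e^{-w}\ge(1-\varepsilon)w$. All accuracies then lie in $[\varepsilon\lambda_1/2,\lambda_1]$, so $\ell=O_\varepsilon(1)$.

Take any positioning of all the retained sensors. Independently for each bundle, move it to the node of its member $k$ with probability $\lambda_k/w$. The bundle then detects an attack on a given component with at least $1-\varepsilon$ times the probability that its members did. By (1), applied to these probabilities, at most another $\varepsilon$ fraction is lost in expectation.

Proposition 1 for the bundled sensors therefore gives $(1-8\varepsilon)$-approximate best responses in polynomial time. The proof of Theorem 2 now applies with these responses. $\square$

### 4.3. Computational Limits

The last result shows that Theorem 2 cannot hold for all networks, and that its error cannot be removed.

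**Proposition 2.** *Assume $\mathrm P\ne\mathrm{NP}$.*

1. *Fix a rational $\lambda\in(0,1)$ and $\varepsilon>0$. No polynomial-time algorithm computes a $\big(\frac{1-e^{-\lambda}}\lambda+\varepsilon\big)$-equilibrium on all networks, even if every accuracy equals $\lambda$.*
2. *No algorithm computes a $(1-\varepsilon)$-equilibrium in time polynomial in $N$ and $1/\varepsilon$, even on 3-geodesic networks with $b_2=1$, $\lambda_1\le2\lambda_{b_1}$ and $|V_e|=3$ for all $e$.*

*Proof.* For the first part, take $b_2=|E|$. The best positioning in the support of an $\alpha$-equilibrium then gives an $\alpha$-approximation of
$$\max_{|S|=b_1}\sum_e\big(1-(1-\lambda)^{|S\cap V_e|}\big).$$
It is NP-hard to approximate this problem within any constant factor above $(1-e^{-\lambda})/\lambda$ [7, Theorem 4 and Proposition B.2].

For the second part, we reduce from 3-Partition, which is NP-hard with unary input [12]. The input consists of integers $g_1,\dots,g_{3m}\in(B/4,B/2)$ with sum $mB$. The question is whether they can be split into triples of sum $B$.

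Create $m$ components, each monitored from three private nodes. Put $w:=1-1/B$, and use the accuracies $1-w^{g_k}$. By concavity, these are within a factor 2 of each other. A positioning of all sensors is a partition into triples, with sums $G_1,\dots,G_m$. **P2** can attack uniformly, and **P1** can cycle the triples among the components. Hence
$$U^*=\min\frac1m\sum_iw^{G_i},$$
where the minimum is over these partitions.

The convex function
$$G\mapsto w^G-w^B-\tfrac12\big(w^{B+1}-w^{B-1}\big)(G-B)$$
vanishes at $B$. At $B\pm1$ it equals $w^{B-1}/(2B^2)\ge1/(6B^2)$, so it is at least $1/(6B^2)$ at every integer other than $B$. Thus $U^*=w^B$ on a yes-instance, and $U^*\ge w^B+1/(6mB^2)$ otherwise. A $(1-\varepsilon)$-equilibrium determines $U^*$ to within $\varepsilon$, so taking $\varepsilon=1/(7mB^2)$ decides the instance. $\square$

## 5. Conclusion

We extended the solution of the inspection game of McCann and Dahan to overlapping monitoring sets. On arbitrary networks, one linear program and a rounding step give a guarantee that is exact in the disjoint case and, unless P = NP, optimal for unbounded overlap. When the monitoring sets are balls in a graph excluding a fixed minor, both players can come within any fixed relative error of the equilibrium number of detected attacks.

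Two questions remain. When the accuracies span unboundedly many scales and sensors cannot share nodes, our scheme is only quasi-polynomial, and we do not know whether polynomial time is possible. Its exponent is also far too large for direct use, so a practical version of the nested search would be of interest.
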